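# THE SHARP STEP-SIZE EXPONENT FOR APPROXIMATING COMMON SOLUTIONS OF TWO VARIATIONAL INEQUALITIES IN UNIFORMLY CONVEX AND $q$-UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the steps of the anchored relaxed extragradient method must decrease when the space is not 2-uniformly smooth. Let $1<q<2$ and $r=(4-q)/(2-q)$. On a sunny nonexpansive retract of a $q$-uniformly smooth space, the projected forward step of an inverse-strongly accretive mapping has Lipschitz constant $1+O(\lambda^r)$, and $r$ is optimal in $\ell_q$. Take anchor weights of order $n^{-a}$, $0<a\le1$, equal steps $n^{-b}$, $b>0$, and relaxation weights bounded away from 0 and 1. Then the method converges strongly to a common solution, for every problem that has one in every uniformly convex and $q$-uniformly smooth space, exactly when $a/r<b<a$. For the class of all uniformly convex and uniformly smooth spaces the exact range is $a/3\le b<a$.

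**Keywords:** variational inequalities; inverse-strongly accretive mapping; sunny nonexpansive retraction; step size; lower bound.

**2020 AMS Subject Classification:** 47H06, 47H09, 47J25

## 1. Introduction

Let $E$ be a real smooth Banach space with normalized duality mapping $J$, and let $C$ be a nonempty closed convex subset of $E$ admitting a sunny nonexpansive retraction $Q_C:E\to C$. For $A:C\to E$, write $VI(C,A)$ for the set of $p\in C$ such that
$$\langle Ap,J(x-p)\rangle\ge0,\qquad\forall x\in C.$$
The mapping $A$ is $\alpha$-inverse-strongly accretive, where $\alpha>0$, if
$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\forall x,y\in C.$$

For two such mappings $A,B$ and positive sequences $\{\lambda_n\},\{\mu_n\}$, Luo and Wang [1] considered the infinite system
$$\begin{cases}\langle\lambda_nA\tilde y+\tilde x-\tilde y,J(x-\tilde x)\rangle\ge0,&\forall x\in C,\\ \langle\mu_nB\tilde x+\tilde y-\tilde x,J(x-\tilde y)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1}$$
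Given a nonexpansive $T:C\to C$ and $\delta\in(0,1)$, their iteration is
$$\begin{cases}x_1=u\in C,\qquad y_n=Q_C(x_n-\mu_nBx_n),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n\big(\delta Tx_n+(1-\delta)Q_C(y_n-\lambda_nAy_n)\big),\end{cases}\tag{2}$$
with weights in $[0,1]$ satisfying

(C1) $\alpha_n+\beta_n+\gamma_n=1$;

(C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C3) $0<\liminf\beta_n\le\limsup\beta_n<1$.

Systems with constant steps were studied in Hilbert spaces by Verma [2] and by Ceng, Wang and Yao [3]. Aoyama, Iiduka and Takahashi [4] showed that $I-\lambda A$ is nonexpansive for small $\lambda$ when $E$ is 2-uniformly smooth. Qin, Cho and Kang [5] treated systems under this assumption, which also appears in later work such as [6]. Outside that class, nonexpansive forward steps have been obtained from a stronger accretivity condition of order $q$ [7], or for weighted $\ell_1$ and $\ell_\infty$ norms [8].

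Theorem 3.1 of [1] asserts convergence of (2) in uniformly convex and $q$-uniformly smooth spaces, with steps bounded away from zero. Its Step 1 uses $\|x-y\|^{q-2}\ge\alpha^{q-2}\|Ax-Ay\|^{q-2}$, but this inequality goes the other way when $q<2$. We therefore ask which steps can be used.

Two exponents suggest themselves. The corrected computation bounds the Lipschitz constant of $I-\lambda A$ by $1+O(\lambda^{q/(2-q)})$. Regularized iterations that use only accretivity and Lipschitz continuity, such as that of Chidume and Zegeye [9], assume $\lambda_n^2=o(\alpha_n)$ in the present notation. In this paper we show that the true exponent for (2) is the sum of the two,
$$r=2+\frac q{2-q}=\frac{4-q}{2-q}.$$

Theorem 3.1 bounds the Lipschitz constant of $Q_C(I-\lambda A)$ in any uniformly smooth space. The bound is always $1+o(\lambda^3)$, and it is $1+O(\lambda^r)$ in the $q$-uniformly smooth case. Theorem 3.2 deduces strong convergence for suitably vanishing steps when $E$ is also uniformly convex and
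$$\Omega=F(T)\cap VI(C,A)\cap VI(C,B)\ne\varnothing,$$
where $F(T)$ is the fixed point set of $T$. Each $p\in\Omega$ gives a solution $(p,p)$ of (1) for all steps, so this hypothesis is stronger than the solvability hypothesis of [1]. Our examples satisfy both.

Theorem 3.3 gives matching linear examples in $\ell_q$, and in renormings of $\ell_2$ for general moduli. Corollary 3.4 gives the exact ranges for power sequences, including the endpoints. The divergence examples use equal steps and two different mappings. We do not claim that the step conditions are optimal when $A=B$ or $B=0$.

## 2. Preliminaries

In this section $E$ is uniformly smooth, and $C,Q_C$ are as above. Thus $E$ is reflexive, $J$ is the derivative of $\frac12\|\cdot\|^2$, and $J$ is uniformly continuous on bounded sets. Put
$$\omega_E(s)=\sup\{\|J(x+h)-Jx\|:\|x\|=1,\ \|h\|\le s\},\qquad0\le s\le1.$$
Then $\omega_E\le3$ and $\omega_E(0+)=0$. If $E$ is $q$-uniformly smooth, that is, if its modulus of smoothness is $O(t^q)$, then $\omega_E(s)\le Hs^{q-1}$ for some $H$ (see [10]).

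For a bounded nondecreasing $\omega:[0,1]\to[0,\infty)$ define
$$\Delta_\omega(\lambda)=\sup_{0\le s\le1}\Big(2\lambda^2s\,\omega(s)-\frac{\lambda s^2}4\Big),\qquad\Delta_E=\Delta_{\omega_E}.$$
The function $\Delta_\omega(\lambda)/\lambda^2$ is nonnegative and nondecreasing. The expression in the supremum is positive only if $s<8\lambda\omega(s)$. Hence, for small $\lambda$,
$$\Delta_E(\lambda)\le16\lambda^3\omega_E(24\lambda)^2=o(\lambda^3),\tag{3}$$
and, for $1<q<2$,
$$\omega(s)\le Hs^{q-1}\quad\Longrightarrow\quad\Delta_\omega(\lambda)\le2H(8H)^{q/(2-q)}\lambda^r.\tag{4}$$

We call $\omega$ a *modulus* if it is continuous and nondecreasing, $\omega(0)=0$, $\omega(1)=1$, and $\omega(s)/s$ is nonincreasing and unbounded. An example is $s^{q-1}$. For a modulus, $\Delta_\omega(\lambda)>0$ for all $\lambda>0$.

The first four lemmas are known.

**Lemma 2.1.** [11] For $z\in E$, the point $Q_Cz$ is the unique $w\in C$ such that $\langle z-w,J(c-w)\rangle\le0$ for all $c\in C$. In particular, $VI(C,A)=F(Q_C(I-\lambda A))$ for every $\lambda>0$.

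**Lemma 2.2.** [12] Let $E$ be uniformly convex. For each ball there is a continuous strictly increasing $\varphi$ with $\varphi(0)=0$ such that, for $x,y$ in the ball and $t\in[0,1]$,
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)\varphi(\|x-y\|).$$
Consequently $\langle x-y,Jx-Jy\rangle\ge\varphi(\|x-y\|)$.

**Lemma 2.3.** [13, 14] Let $V:C\to C$ be nonexpansive with $F(V)\neq\varnothing$. There is a sunny nonexpansive retraction $Q_{F(V)}$ of $C$ onto $F(V)$. If $u\in C$, $p=Q_{F(V)}u$, and $\{z_n\}\subset C$ is bounded with $z_n-Vz_n\to0$, then $\limsup\langle u-p,J(z_n-p)\rangle\le0$.

**Lemma 2.4.** [14] Suppose $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.

The next two lemmas reduce the forward step to a linear operator on a subspace. The underlying idea is that of Lindenstrauss [15] and Beauzamy and Maurey [16], who obtained linear projections from nonlinear ones.

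Let $Y_0=\operatorname{span}(C-C)$, and let $Y$ be its closure. Fix $y\in C$. The subspaces $Z$ spanned by finitely many vectors of $C-y$ form a directed family with union $Y_0$. Each set $C\cap(y+Z)$ has nonempty interior in $y+Z$.

**Lemma 2.5.** There is a linear map $P:E\to Y$ with $\|P\|\le1$ such that
$$\langle z-Pz,Jw\rangle=0,\qquad Q_C(x+z)=Q_C(x+Pz)$$
for all $x,z\in E$ and $w\in Y$.

**Proof.** Fix $z$. Given $w_1,\dots,w_m\in Y_0$, choose $c\in C$ and $t>0$ with $c+tw_i\in C$ for all $i$. The point $p=(Q_C(c+tz)-c)/t$ lies in $Y$ and satisfies $\|p-w_i\|\le\|z-w_i\|$. By weak compactness and density, there is one $p\in Y$ with $\|p-w\|\le\|z-w\|$ for every $w\in Y$.

Replacing $w$ by $p-w/t$ gives $\|w\|\le\|w+t(z-p)\|$ for all real $t\ne0$. Hence $\langle z-p,Jw\rangle=0$ for $w\in Y$. If $p'\in Y$ has the same property, the choice $w=p-p'$ gives $p=p'$. Thus $Pz=p$ defines a linear map, and $\|p\|^2=\langle z,Jp\rangle$ gives $\|P\|\le1$. The last identity follows from Lemma 2.1 because $C-C\subset Y$. ∎

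**Lemma 2.6.** Let $A:C\to E$ be 1-inverse-strongly accretive and $x,y\in C$. There is a linear $L:Y\to E$ with $L(x-y)=Ax-Ay$ and
$$\langle Lh,Jh\rangle\ge\|Lh\|^2,\qquad\forall h\in Y.\tag{5}$$

**Proof.** Take $Z$ as above with $x-y\in Z$. Let $\chi$ be a smooth probability density on $y+Z$, compactly supported in the relative interior of $C\cap(y+Z)$. For $0<t<1$ put
$$A_tz=\int A((1-t)z+t\zeta)\,\chi(\zeta)\,d\zeta .$$
This map is smooth on a neighbourhood of $C\cap(y+Z)$ in $y+Z$. It is 1-inverse-strongly accretive by Jensen's inequality. Its derivatives therefore satisfy (5) on $Z$, and by convexity so does
$$L_{Z,t}=\int_0^1DA_t(y+\theta(x-y))\,d\theta .$$
Moreover $L_{Z,t}(x-y)=A_tx-A_ty\to Ax-Ay$ as $t\to0$.

Inequality (5) implies $\|Lh\|\le\|h\|$ and is preserved by pointwise weak limits. By reflexivity and Tychonoff's theorem we may take a pointwise weak cluster point, first as $t\to0$ and then along the directed family of subspaces $Z$. This gives $L$ on $Y_0$, and we extend it by continuity. ∎

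Let $A$ be $\alpha$-inverse-strongly accretive. For $x\in C$, let $R_Ax$ be the fixed point of the contraction $z\mapsto Q_C(x-\frac\alpha2Az)$. Lemma 2.1 and accretivity give
$$\|R_Ax-R_Ay\|^2\le\langle x-y,J(R_Ax-R_Ay)\rangle .$$
So $R_A$ is nonexpansive, and $F(R_A)=VI(C,A)$.

**Lemma 2.7.** Let $E$ also be uniformly convex, and let $p\in VI(C,A)$. Suppose $\{z_n\}\subset C$ is bounded, $0<t_n\to0$, and
$$\|z_n-p\|^2-\|Q_C(z_n-t_nAz_n)-p\|^2\le o(t_n).$$
Then $z_n-R_Az_n\to0$.

**Proof.** Translate so that $p=0$, and put $v=A0$. Then $\langle v,Jc\rangle\ge0$ for $c\in C$. For $z_n'=Q_C(z_n-t_nAz_n)$, Lemma 2.1 gives $\|z_n'\|^2\le\langle z_n-t_nAz_n,Jz_n'\rangle$, whence
$$2t_n\langle Az_n,Jz_n'\rangle\le\|z_n\|^2-\|z_n'\|^2\le o(t_n).$$
Since $z_n'-z_n\to0$, we obtain
$$\alpha\|Az_n-v\|^2+\langle v,Jz_n\rangle\le\langle Az_n,Jz_n\rangle\le o(1).$$
Thus $Az_n\to v$ and $\langle v,Jz_n\rangle\to0$.

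Put $w_n=nQ_C((z_n-v)/n)$ and $d_n=z_n-w_n$. As $Q_C(-v/n)=0$, we have $\|w_n\|\le\|z_n\|$. Lemma 2.1 gives
$$\langle d_n-v,J(c-w_n)\rangle\le0,\qquad\forall c\in nC.\tag{6}$$
The choice $c=0$ yields $\langle d_n,Jw_n\rangle\ge\langle v,Jw_n\rangle\ge0$. The choice $c=nz_n$ yields $\langle d_n-v,J(z_n-w_n/n)\rangle\le0$, so $\langle d_n,Jz_n\rangle\le o(1)$. Hence $\langle d_n,Jz_n-Jw_n\rangle\le o(1)$, and $d_n\to0$ by Lemma 2.2.

Finally, $c_n=R_Az_n$ is bounded and lies in $C\subset nC$. Taking $c=c_n$ in (6) gives $\langle Az_n,J(z_n-c_n)\rangle\le o(1)$. By Lemma 2.1 and accretivity,
$$\|z_n-c_n\|^2\le\tfrac\alpha2\langle Ac_n,J(z_n-c_n)\rangle\le\tfrac\alpha2\langle Az_n,J(z_n-c_n)\rangle\le o(1).\qquad∎$$

The last lemma is the building block of the examples.

**Lemma 2.8.** Let $X$ be a smooth normed plane with basis $e,f$, and let $\varepsilon,c_0\in(0,1]$ and $\tau>0$. Define linear maps by
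$$\Pi e=0,\quad\Pi f=f,\qquad Ne=f,\quad Nf=-\tau e .$$
Suppose that, for all $x=\xi e+\eta f$,

(P1) $\langle f,Je\rangle=0$, $\ 1\le\|e\|\le2$, $\ \|f\|\le2\varepsilon$, $\ \tau\|e\|\le2\varepsilon$;

(P2) $\langle\Pi x,Jx\rangle\ge c_0\varepsilon^2\eta^2$;

(P3) $|\langle Nx,Jx\rangle|\le7\langle\Pi x,Jx\rangle$.

Put $\nu=1/14$, $\kappa=c_0/12$ and
$$A=\kappa(\varepsilon^2I+\Pi-\nu N),\qquad B=\kappa(\varepsilon^2I+\Pi+\nu N).$$
Then $A,B$ are injective and 1-inverse-strongly accretive. For each $\lambda>0$, the matrix of $(I-\lambda A)(I-\lambda B)$ in the basis $e,f$ has nonnegative entries. If $l>0$ satisfies
$$4\varepsilon^2\le\kappa\nu^2\tau l,\tag{7}$$
then the upper left entry is at least $1+\frac12\kappa^2\nu^2\tau l^2$ for every $\lambda\ge l$.

**Proof.** By (P1), $\xi\|e\|^2=\langle x,Je\rangle$, so
$$|\xi|\le|\xi|\,\|e\|\le\|x\|.\tag{8}$$
For $L=\varepsilon^2I+\Pi\pm\nu N$ it follows that $\|Lx\|\le\varepsilon(8\|x\|+15|\eta|)/7$, and thus $\|Lx\|^2\le6\varepsilon^2(\|x\|^2+\eta^2)$. By (P2) and (P3),
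$$\langle Lx,Jx\rangle\ge\varepsilon^2\|x\|^2+\tfrac12c_0\varepsilon^2\eta^2\ge\kappa\|Lx\|^2 .$$
This proves the first assertion. With $t=\kappa\lambda$, multiplication gives
$$(I-\lambda A)(I-\lambda B)=\begin{pmatrix}(1-t\varepsilon^2)^2+t^2\nu^2\tau&t^2\nu\tau\\ t^2\nu&(1-t-t\varepsilon^2)^2+t^2\nu^2\tau\end{pmatrix}.$$
For $\lambda\ge l$, condition (7) gives $2t\varepsilon^2\le\frac12t^2\nu^2\tau$, which proves the last assertion. ∎

## 3. Main results

**Theorem 3.1.** *Let $E$ be a uniformly smooth Banach space, $Q_C$ a sunny nonexpansive retraction of $E$ onto a closed convex set $C$, and $A:C\to E$ an $\alpha$-inverse-strongly accretive mapping. For $0<\lambda\le\alpha/2$ and $x,y\in C$,*
$$\|Q_C(x-\lambda Ax)-Q_C(y-\lambda Ay)\|\le\big(1+\Delta_E(\lambda/\alpha)\big)\|x-y\|.$$

**Proof.** Replacing $A$ by $\alpha A$, we may assume $\alpha=1$.

**Step 1.** We reduce to a linear operator on $Y$.

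Take $P$ and $L$ from Lemmas 2.5 and 2.6, and put $M=PL:Y\to Y$. Then
$$\langle Mh,Jh\rangle=\langle Lh,Jh\rangle\ge\|Mh\|^2,\qquad\forall h\in Y.\tag{9}$$
The left side of the desired inequality equals $\|Q_C(x-\lambda PAx)-Q_C(y-\lambda PAy)\|$, which is at most $\|(I-\lambda M)(x-y)\|$.

**Step 2.** We show that $\|I-\lambda M\|\le1+\Delta_E(\lambda)$.

Let $z\in Y$ with $\|z\|=1$, and put $v=Mz$ and $s=\|v\|$. By (9), $s\le1$ and $\|Mv\|\le s$. Set
$$w=s\,\omega_E(s),\qquad m=\langle Mv,Jz\rangle,\qquad g(t)=\langle v,J(z-tv)\rangle .$$
Then $\|z-\lambda v\|^2=1-2\int_0^\lambda g(t)\,dt$. For $|t|\le1$ we have $|g(t)-g(0)|\le w$, and (9) at $h=z-tv$ gives
$$g(t)\ge tm-|t|w+(1-|t|)^2s^2.\tag{10}$$

If $g(0)\ge w$, then $g\ge0$ on $[0,1]$, so $\|z-\lambda v\|\le1$. Otherwise $g(-1)\le2w$, and (10) at $t=-1$ gives $m\ge-3w$. Inserting this into (10), we get $g(t)\ge s^2/4-4tw$ for $0\le t\le1/2$. Therefore
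$$\|z-\lambda v\|^2\le1+4\lambda^2w-\frac{\lambda s^2}2\le1+2\Delta_E(\lambda).\qquad∎$$

**Theorem 3.2.** *Let $E$ be uniformly convex and uniformly smooth, and let $C,Q_C$ be as in Theorem 3.1. Let $A,B:C\to E$ be $\alpha$- and $\beta$-inverse-strongly accretive, let $T:C\to C$ be nonexpansive, and assume $\Omega\ne\varnothing$. Suppose that (C1)–(C3) hold, together with*

(D1) $\lambda_n\to0$, $\ \mu_n\to0$, $\ \alpha_n/\lambda_n\to0$, $\ \alpha_n/\mu_n\to0$;

(D2) $\limsup\big(\Delta_E(\lambda_n/\alpha)+\Delta_E(\mu_n/\beta)\big)/\alpha_n<1$, *with $\alpha_n>0$.*

*Then the sequence (2) converges strongly to $p=Q_\Omega u$, and $(p,p)$ solves (1).*

By (3), condition (D2) holds if $\lambda_n^3+\mu_n^3=O(\alpha_n)$. By (4), in a $q$-uniformly smooth space it holds if $\lambda_n^r+\mu_n^r=o(\alpha_n)$.

**Proof.** The map $V=(T+R_A+R_B)/3$ is nonexpansive. Since $E$ is strictly convex and the three maps have a common fixed point, $F(V)=\Omega$ [17]. So $p$ exists by Lemma 2.3. Put
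$$S_n=Q_C(I-\lambda_nA)Q_C(I-\mu_nB),\qquad a_n=\|x_n-p\|^2,\qquad b_n=\langle u-p,J(x_{n+1}-p)\rangle .$$

**Step 1.** We show that $\{x_n\}$ is bounded.

Both projected steps in $S_n$ fix $p$. By Theorem 3.1 and (D2), there is $c\in(0,1)$ such that these steps, and also $S_n$, are $(1+(1-c)\alpha_n)$-Lipschitz for large $n$. For such $n$,
$$\|x_{n+1}-p-\alpha_n(u-p)\|\le(1-c\alpha_n)\|x_n-p\|.$$
Hence $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\|u-p\|/c\}$. So $\{x_n\}$ is bounded, as are $\{Bx_n\}$, $\{y_n\}$ and $\{Ay_n\}$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$ also gives
$$a_{n+1}\le(1-c\alpha_n)a_n+2\alpha_nb_n.\tag{11}$$

**Step 2.** Let $\mathcal N=\{n:a_{n+1}\ge a_n-\alpha_n\}$. We show that $\limsup_{n\in\mathcal N}b_n\le0$ if $\mathcal N$ is infinite. This division of the indices is in the spirit of Maingé [18].

Put $D_n=a_n-\|y_n-p\|^2$ and $D_n'=\|y_n-p\|^2-\|S_nx_n-p\|^2$. By Step 1, both are at least $-O(\alpha_n)$. Convexity and Lemma 2.2 give
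$$a_{n+1}\le a_n+\alpha_n\|u-p\|^2-(1-\delta)\gamma_n(D_n+D_n')-\delta\beta_n\gamma_n\varphi(\|x_n-Tx_n\|).$$
The weights $\beta_n,\gamma_n$ are eventually bounded away from zero. Thus, along $\mathcal N$, each of $D_n$, $D_n'$ and $\varphi(\|x_n-Tx_n\|)$ is $O(\alpha_n)$. By (D1) and Lemma 2.7,
$$x_n-Tx_n\to0,\qquad x_n-R_Bx_n\to0,\qquad y_n-R_Ay_n\to0\qquad(n\in\mathcal N).$$
Since the steps vanish, $y_n-x_n\to0$ and $S_nx_n-x_n\to0$. Therefore $x_n-Vx_n\to0$ and $x_{n+1}-x_n\to0$ along $\mathcal N$. Lemma 2.3 and the uniform continuity of $J$ prove the claim.

**Step 3.** We show that $a_n\to0$.

Decrease $c$ so that $ca_n\le1$ for all $n$. For $n\notin\mathcal N$ we then have $a_{n+1}\le(1-c\alpha_n)a_n$. So (11) remains true with $b_n$ replaced by $0$ outside $\mathcal N$, and Lemma 2.4 applies. ∎

We now turn to the lower bounds.

**Theorem 3.3.** *Let $\omega$ be a modulus. There are a uniformly convex and uniformly smooth space $E$ isomorphic to $\ell_2$, constants $c,H>0$ with $\omega_E\le H\omega$, and injective linear 1-inverse-strongly accretive maps $A,B:E\to E$ with the following properties.*

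*(i) For $0<\lambda\le1$, the operator $(I-\lambda A)(I-\lambda B)$ has a real eigenvalue that is at least $1+c\Delta_\omega(\lambda/2)$.*

*(ii) Take $C=E$ and $T=I$, so that $\Omega=\{0\}$. Assume (C1)–(C3), and let $\lambda_n=\mu_n$ be nonincreasing with limit $0$. If*
$$c(1-\delta)\gamma_n\Delta_\omega(\lambda_n/2)\ge2\alpha_n\ \text{ for large }n,\qquad\sup_n n\Delta_\omega(\lambda_n/2)=\infty,\tag{12}$$
*then the sequence (2) is unbounded for every $u$ in a dense $G_\delta$ subset of $E$.*

*For $\omega(s)=s^{q-1}$, $1<q<2$, the space $\ell_q$ may be used in place of the renorming of $\ell_2$.*

For $\omega(s)=s^{q-1}$, the choice $s=(4\lambda)^{1/(2-q)}$ and (4) show that $\Delta_\omega(\lambda)\asymp\lambda^r$ as $\lambda\to0$. Thus (i) shows that the exponent $r$ given by Theorem 3.1 cannot be increased.

**Proof. Step 1.** We verify (P1)–(P3) in $\ell_q^2$.

For $0<\varepsilon\le1$ take
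$$e=(1,\varepsilon),\qquad f=(-\varepsilon^q,\varepsilon),\qquad\tau=(q-1)\varepsilon^q,\qquad c_0=(q-1)/3.$$
Let $\psi(t)=|t|^{q-1}\operatorname{sgn}t$. Then $Jx=\|x\|^{2-q}J_qx$, where $J_q$ applies $\psi$ to each coordinate. Condition (P1) is immediate.

By homogeneity and continuity, it suffices to check (P2) and (P3) at $x=(1,\varepsilon(1+w))$, $w\in\mathbb R$. Here $\eta=w/(1+\varepsilon^q)$ and $\xi=1+\varepsilon^q\eta$. With $h=\psi(1+w)-1$, we have $\langle f,J_qx\rangle=\varepsilon^qh$ and $\langle e,J_qx\rangle=1+\varepsilon^q+\varepsilon^qh$. Hence
$$\langle\Pi x,J_qx\rangle=\varepsilon^q\eta h,\qquad\langle Nx,J_qx\rangle=\varepsilon^q\big[h-(q-1)w+(2-q)\varepsilon^q\eta h\big].\tag{13}$$
We claim that
$$wh\ge(q-1)w^2(1+|w|)^{q-2},\qquad|h-(q-1)w|\le3wh.\tag{14}$$
The first inequality follows by integrating $\psi'$. For $|w|\le1/2$, Taylor's formula gives $|h-(q-1)w|\le2(q-1)w^2\le3wh$. For $|w|\ge1/2$, the numbers $h$ and $(q-1)w$ have the same sign, and
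$$|h|\le2wh,\qquad(q-1)|w|\le\frac{1+|w|}{|w|}\,wh\le3wh.$$
This proves (14).

Since $0\le wh\le2\eta h$, (13) and (14) give (P3). Also $\|x\|\ge\max\{1,\varepsilon|1+w|\}\ge\varepsilon(1+|w|)/3$, so
$$\langle\Pi x,Jx\rangle\ge\frac{(q-1)\varepsilon^2w^2}{3(1+\varepsilon^q)}\ge c_0\varepsilon^2\eta^2 .$$
This is (P2).

Given $0<l\le1$, choose $\varepsilon^{2-q}=\kappa\nu^2(q-1)l/4$, so that (7) holds. Denote the plane with these data by $X_q(l)$. For $\lambda\ge l$, the upper left entry in Lemma 2.8 is at least
$$1+c_ql^r,\tag{15}$$
where $c_q>0$ depends only on $q$.

**Step 2.** We construct planes for a general modulus.

Let $|\cdot|$ be the Euclidean norm, let $\varepsilon,\sigma\in(0,1]$, and put $D=\operatorname{diag}(\varepsilon,1)$. Take
$$\|x\|=|x|+\sigma|Dx|,\qquad e=(1,0),\quad f=(0,\varepsilon),\quad\tau=\frac{\varepsilon^2+\sigma\varepsilon}{1+\sigma\varepsilon},\quad c_0=1.$$
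Then (P1) holds, $\sigma\varepsilon/2\le\tau\le1$, and $\tau-\varepsilon^2=\sigma\varepsilon(1-\tau)$.

At $x=(1,\varepsilon\eta)$ put $R=\sqrt{1+\varepsilon^2\eta^2}$ and $S=\sqrt{1+\eta^2}$. The gradient $j=Jx/\|x\|$ of the norm is
$$j=\Big(\frac1R+\frac{\sigma\varepsilon}S,\ \frac{\varepsilon\eta}R+\frac{\sigma\eta}S\Big).$$
Therefore
$$\langle\Pi x,j\rangle=\varepsilon\eta^2\Big(\frac\varepsilon R+\frac\sigma S\Big),\qquad\langle Nx,j\rangle=\sigma\varepsilon(1-\tau)\eta\Big(\frac1S-\frac1R\Big).$$
Since $\|x\|\ge R$, we get (P2). Since $|1/S-1/R|\le(S-1)/S\le|\eta|/S$, we get (P3).

Given $0<l\le1$, let $s_l>0$ attain the supremum defining $\Delta_\omega(l)$. Then
$$s_l<8l\,\omega(s_l),\qquad\Delta_\omega(l)\le2l^2s_l\,\omega(s_l).$$
Choose $\sigma=\omega(s_l)$ and $\varepsilon=c_1s_l$, where $c_1=\kappa\nu^2/64$, and denote this plane by $X_\omega(l)$. Condition (7) holds. For $\lambda\ge l$ the upper left entry is at least $1+c\Delta_\omega(l)$, with an absolute constant $c>0$.

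**Step 3.** We define $E$, $A$ and $B$.

Let $E$ be the $\ell_2$-sum of the planes $X_\omega(2^{-k})$, $k\ge0$. For the last assertion of the theorem, use instead the $\ell_q$-sum of the planes $X_q(2^{-k})$, which is $\ell_q$. Let $A,B$ be the direct sums of the operators of Lemma 2.8. They are injective.

In the $\ell_2$-sum, $J$ acts blockwise, so $A,B$ are 1-inverse-strongly accretive. In the $\ell_q$-sum, Hölder's inequality over the nonzero blocks $x^{(k)}$ gives
$$\langle Ax,Jx\rangle\ge\|x\|^{2-q}\sum_k\|x^{(k)}\|^{q-2}\|Ax^{(k)}\|^2\ge\|Ax\|^2,$$
and likewise for $B$.

The space $\ell_q$ is uniformly convex and $q$-uniformly smooth, so only the geometry of the $\ell_2$-sum needs checking. In every plane of Step 2 we have $|x|\le\|x\|\le2|x|$, so $E$ is isomorphic to $\ell_2$. Moreover
$$|x|+|y|-|x+y|\le\|x\|+\|y\|-\|x+y\|.$$
If $\|x\|=\|y\|=1$ and $\|x+y\|$ is close to 2, the Euclidean directions of $x$ and $y$ are therefore close, and hence so are $x$ and $y$. This is uniform in $\varepsilon,\sigma$. The planes thus have a common modulus of convexity, and their $\ell_2$-sum is uniformly convex by Day's theorem [19].

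In each plane $Jx=\|x\|\big(x/|x|+\sigma D^2x/|Dx|\big)$. Applying the inequality $\big|\frac x{|x|}-\frac y{|y|}\big|\le2\min\{1,|x-y|/|x|\}$ to the pairs $x,x+h$ and $Dx,D(x+h)$ gives
$$|J(x+h)-Jx|\le8|h|+4\sigma\min\{|x|,|h|/\varepsilon\}.$$
Fix $s\in(0,1]$. If $s_l\le s$, then $\sigma\le\omega(s)$. Otherwise $\sigma/\varepsilon\le\omega(s)/(c_1s)$. In both cases
$$|J(x+h)-Jx|\le8|h|+4\omega(s)\Big(|x|+\frac{|h|}{c_1s}\Big).$$
Taking the $\ell_2$ norm over the blocks and using $s\le\omega(s)$, we obtain $\omega_E\le(12+4/c_1)\omega$. In particular, $E$ is uniformly smooth.

**Step 4.** We prove (i) and (ii).

Put $G_k=c\Delta_\omega(2^{-k})$. In the case of $\ell_q$, use (4) to choose $c$ so that $G_k\le c_q2^{-kr}$. On block $k$, the matrix of $(I-\lambda A)(I-\lambda B)$ is nonnegative, and its upper left entry is at least $1+G_k$ when $\lambda\ge2^{-k}$. A nonnegative matrix has a real eigenvalue at least as large as each diagonal entry. Choosing $2^{-k}\le\lambda<2^{1-k}$ proves (i).

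For (ii), put $\theta_n=(1-\delta)\gamma_n$, and choose $\theta>0$ with $\theta_n\ge\theta$ for large $n$. Each set
$$I_k=\{n:2^{-k}\le\lambda_n<2^{1-k}\}$$
is a finite interval of integers. Take $u=e_k$, the first basis vector of block $k$. Then $x_n=\xi_ne_k+\eta_nf_k$ with $\xi_n,\eta_n\ge0$. As long as $\lambda_n\ge2^{-k}$,
$$\xi_{n+1}\ge\alpha_n+(1-\alpha_n+\theta_nG_k)\xi_n.\tag{16}$$
In particular $\xi_n\ge1$ throughout this time. For large $k$ and $n\in I_k$, (12) gives $\theta_nG_k\ge2\alpha_n$, so $\xi_{n+1}\ge(1+\theta G_k/2)\xi_n$. By (8),
$$\sup_n\|x_n\|\ge\tfrac12\theta G_k|I_k|.$$

Suppose that $G_k|I_k|\le M$ for all $k$, and let $n_0$ be the number of indices with $\lambda_n\ge2$. Since $G_k\le4^{j-k}G_j$ for $j\le k$, every $n\in I_k$ satisfies
$$cn\Delta_\omega(\lambda_n/2)\le\Big(n_0+\sum_{j\le k}|I_j|\Big)G_k\le n_0G_0+\tfrac43M.$$
This contradicts (12). As $\|e_k\|\le2$, the bounded linear maps $u\mapsto x_n$ are therefore not uniformly bounded. The Banach–Steinhaus theorem gives (ii). ∎

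Call the parameters of (2) *admissible for $E$* if $\{x_n\}$ converges strongly to a point of $\Omega$ for all $C,T,A,B,u$ as in Theorem 3.2, whatever the constants $\alpha,\beta>0$.

**Corollary 3.4.** *Assume (C1) and (C3). Let $\alpha_n\asymp n^{-a}$ with $0<a\le1$, and $\lambda_n=\mu_n=n^{-b}$ with $b>0$.*

*(i) Let $1<q<2$. The parameters are admissible for every uniformly convex and $q$-uniformly smooth space if and only if they are admissible for $\ell_q$, and this holds if and only if*
$$\frac{2-q}{4-q}\,a<b<a.$$

*(ii) They are admissible for every uniformly convex and uniformly smooth space if and only if $a/3\le b<a$.*

**Proof.** Sufficiency follows from Theorem 3.2, (3) and (4). Since $r\to3$ as $q\to1$, necessity in (ii) follows from (i). It remains to exclude three cases in $\ell_q$.

**Case 1: $b\ge a$.** Take $C=E$, $T=A=I$, $B=0$ and $u\ne0$. Then $\Omega=\{0\}$ and $x_n=t_nu$, where
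$$t_{n+1}-t_n=\alpha_n-\big(\alpha_n+(1-\delta)\gamma_n\lambda_n\big)t_n.$$
Here $\lambda_n=O(\alpha_n)$. If $t_n\to0$, then eventually $t_{n+1}-t_n\ge\alpha_n/2$, which is impossible since $\sum\alpha_n=\infty$.

**Case 2: $b<a/r$.** Here $\lambda_n^r/\alpha_n\to\infty$ and $n\lambda_n^r\to\infty$, so Theorem 3.3(ii) applies.

**Case 3: $b=a/r$.** We use $T$ to carry the iterate from block to block as the steps decrease. Choose $\rho>0$ with $\delta\gamma_n\ge4\rho$ for large $n$. For $\Lambda>0$ put $l_k=\min\{1,\Lambda(\rho/k)^b\}$, and regard $C=E=\ell_q$ as the sum of the planes $X_q(l_k)$, $k\ge1$. Let $A,B$ be $\Lambda$ times the direct sums of the operators of Lemma 2.8. They are injective and $\Lambda^{-1}$-inverse-strongly accretive. Define
$$T\sum_k(\xi_ke_k+\eta_kf_k)=\sum_k\xi_ke_{k+1}.$$
This map is nonexpansive by (8), because $\|e_{k+1}\|\le\|e_k\|$. Again $\Omega=\{0\}$. Put
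$$g_n=c_q\Lambda^r(\rho/n)^a,\qquad m_n=1-\alpha_n+(1-\delta)\gamma_ng_n.$$

Choose $\Lambda$, and then $n_0\ge2$, so large that $\alpha_{n_0-1}>0$ and, for $n\ge n_0$ and $k\ge\rho n_0$,
$$1+2/n\le m_n\le2,\qquad\delta\gamma_n\ge4\rho,\qquad l_k<1.$$
If $n\ge n_0$ and $\rho n\le k\le n$, then $\Lambda\lambda_n\ge l_k$. By (15), the upper left entry of $S_n$ on block $k$ is then at least $1+g_n$.

Take $u=e_{n_0}$. All coordinates of $x_n$ in the bases $e_k,f_k$ are nonnegative. Let $\xi_{k,n}$ be the coefficient of $e_k$, so that $\xi_{n_0,n_0}\ge\alpha_{n_0-1}$. For $n\ge n_0$ and $\rho n\le k\le n$, this coefficient contributes at least $(m_n-\delta\gamma_n)\xi_{k,n}$ to $\xi_{k,n+1}$, and $\delta\gamma_n\xi_{k,n}$ to $\xi_{k+1,n+1}$.

Consider the random walk with $K_{n_0}=n_0$ whose independent increments equal $1$ with probability $\delta\gamma_n/m_n\ge2\rho$ and equal $0$ otherwise. The walk $K_n-\rho n$ dominates a walk with bounded, identically distributed increments of positive mean. Hence the event that $\rho n\le K_n\le n$ for all $n\ge n_0$ has probability $\pi_0>0$. Summing the contributions along paths in this region gives
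$$\sum_{k\le n}\xi_{k,n}\ge\pi_0\,\alpha_{n_0-1}\prod_{j=n_0}^{n-1}m_j\ge c'n^2$$
for some $c'>0$. By (8), $\|x_n\|\ge c'n\to\infty$. ∎

The cubic condition is also sharp beyond the scale of powers.

**Corollary 3.5.** *Assume (C1)–(C3) and (D1). Let $\lambda_n=\mu_n$ be nonincreasing, and let $\inf_n n\alpha_n>0$. If $\lambda_n^3/\alpha_n$ is bounded, the parameters are admissible for every uniformly convex and uniformly smooth space. If $\lambda_n^3/\alpha_n\to\infty$, they fail to be admissible for some such space isomorphic to $\ell_2$.*

**Proof.** The first assertion follows from Theorem 3.2 and (3). For the second, put $t_n=\min\{1,(\alpha_n/\lambda_n^3)^{1/4}\}$. Since $t_n\to0$, the function
$$\omega(s)=\max\Big\{\sqrt s,\ \sup_nt_n\min\{1,4s/\lambda_n^2\}\Big\}$$
is a modulus. For $\lambda\le1/4$, the choice $s=4\lambda\omega(\lambda^2)\in[\lambda^2,1]$ gives $\Delta_\omega(\lambda)\ge4\lambda^3\omega(\lambda^2)^2$. Hence, for large $n$,
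$$\frac{\Delta_\omega(\lambda_n/2)}{\alpha_n}\ge\frac{\lambda_n^3t_n^2}{2\alpha_n}=\frac12\Big(\frac{\lambda_n^3}{\alpha_n}\Big)^{1/2}\to\infty.$$
Both conditions in (12) follow, and Theorem 3.3 applies. ∎

**Remark 3.6.** In the $\ell_q$ example of Theorem 3.3, take any constant step $\lambda_n=\mu_n=\lambda>0$, and take $u=e_k$ with $2^{-k}\le\lambda$. By (16), $\|x_n\|$ grows exponentially. Hence [1, Theorem 3.1] fails for every $q\in(1,2)$, and reducing its upper bound on the steps cannot repair it.

**Remark 3.7.** The retraction cannot be omitted from Theorem 3.1. Let $C=\mathbb R\times\{0\}\subset\ell_q^2$, $0<\lambda\le1$ and $s^{2-q}=\lambda^{q-1}/16$. The map $A(t,0)=t(4s^2,s)$ is 1-inverse-strongly accretive, and
$$\|(I-\lambda A)(1,0)\|^q\ge1-4q\lambda s^2+\lambda^qs^q\ge1+\tfrac12(\lambda/16)^{q/(2-q)}.$$
So the exponent $q/(2-q)$ cannot be improved for $I-\lambda A$ itself, whereas the projected step gains the factor $\lambda^2$.
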